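\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb}

\title{The Logarithmic Limit of Homogeneity in Locally Regulated Markov Models of Axonal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}\,}
\def\one{\mathbf{1}}

\begin{abstract}
In the compartmental model of fast axonal transport of Popovic, McKinley and Reed, the number of vesicles in $\ell$ consecutive compartments has equilibrium variance proportional to $\ell$. We ask how far local regulation can reduce it. We allow any finite-range, continuous-time Markov mechanism that conserves vesicles, either on a finite axon with bounded jumps and Lipschitz rates, or on the infinite line with finitely many states per compartment and bounded rates. (1) In every stationary state with flux $j\neq0$, the variance is at least $(j^2/ac)\log\ell-C$. Here $a$ bounds the mean rate of events per compartment and $c$ bounds the speed of signals. (2) On the infinite line this order is attained. We construct a translation-invariant, finite-range, finite-state particle system in which vesicles hop forward under exclusion. It has a stationary state with positive flux in which the number variance is of order $\log\ell$, and the number of vesicles delivered in time $t$ has variance of order $\log t$. This state contains a prepared hierarchical pattern; we do not show that it is reached from other initial conditions.
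\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}

A neuron makes most of its components in the cell body and has to distribute them along an axon that may be a meter long. In fast axonal transport the cargo travels in vesicles. These are pulled along microtubules in steps of about ten nanometers, and they detach and reattach at random. The mathematical theory began with the slowly spreading waves seen in labeling experiments \cite{reed90}\cite{brooks99}\cite{friedman07}. Popovic, McKinley and Reed \cite{pmr} turned from the single vesicle to the whole cell, and asked how homogeneous an axon is at stochastic equilibrium. Their vesicles move independently and their equilibrium is a product of Poisson laws. A segment of $\ell$ compartments therefore has number variance proportional to $\ell$.

That is the answer for an axon with no regulation at all. To judge it, one needs to know the best that regulation could do. For well-mixed chemical systems, limits that hold for all feedback mechanisms are known \cite{lestas10}. In space the problem has two further features. Information travels at a finite speed, and each compartment has only a limited capacity to store it. Moreover, a regulator built from chemical reactions is as randomly timed as the transport it is meant to correct.

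The existing evidence suggests that little can be gained. For the asymmetric exclusion process at density $1/2$, the number variance is $\ell/4$ and the variance of the current up to time $t$ has order $t^{2/3}$ \cite{bs10}. In control theory, a line of noisy agents under spatially invariant, local, linear feedback from relative measurements has variance proportional to its length \cite{bamieh12}. Adding a memory variable to each controller does not change this \cite{tegling19}. States with variance $o(\ell)$ are called hyperuniform \cite{torquato18}, and the familiar ways of producing them dynamically need something special. Examples are a critical point \cite{hexner15}, conservation of the center of mass or of higher moments \cite{hexner17}\cite{maire25}, and interactions of infinite range \cite{popkov10}. The irreversibility of several hyperuniform models is studied in \cite{casiulis26}.

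In this paper we show that the best possible order is $\log\ell$. No mechanism in a broad class of local Markov models can do better while carrying a current. On the infinite line, one with finitely many states per compartment does this well. To our knowledge it is the first finite-state, finite-range Markov particle system in continuous time that is proved to have a hyperuniform stationary state with nonzero current. Its integrated current is a locally growing one-dimensional interface whose variance is logarithmic in both space and time.

Several ingredients are borrowed. The lower bound localizes the Cauchy--Schwarz argument behind the thermodynamic and kinetic uncertainty relations \cite{barato15}\cite{gingrich16}\cite{diterlizzi19}, and its logarithm arises as in the work of Newman and Piza on first passage percolation \cite{newman95}. In the construction we use the standard asynchronous simulation of a cellular automaton \cite{nakamura74}, multigrid averaging \cite{brandt77}, and the fact that a function on $\Z^2$ can be recovered from noisy gradients with logarithmic variance \cite{barooah07}. Hierarchical computation with a finite alphabet goes back to Robinson \cite{robinson71}, Kari \cite{kari92} and G\'acs \cite{gacs01}. The main new step is Proposition \ref{prop:clock}, which shows that such a system can measure elapsed time with bounded readings whose errors add up like independent noise. Its proof uses forward and backward martingales \cite{lyons88} and block replacements as in \cite{gjs17}. It is guided by the theorem of Quastel and Valk\'o that a one-dimensional lattice gas has bounded diffusivity when the second and third derivatives of its flux vanish \cite{qv13}.

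\subsection{Summary of Results}

In Section \ref{sec:model} we define a regulated axon. This is a finite-range Markov model that conserves vesicles and is either finite with Lipschitz rates, or infinite with finitely many states per compartment. The model of \cite{pmr} is an example. Three parameters matter: the flux $j$, the activity $a$, and the signal speed $c$.

In Section \ref{sec:lower} we follow the effect of a single event. Let $N_\ell$ be the number of vesicles in $\ell$ consecutive compartments, and $J(t)$ the net number that pass a given point in time $t$. Theorem \ref{thm:lower} states that in every stationary state with $j\ne0$ and $a<\infty$,
\[
\Var N_\ell\ \ge\ \frac{j^2}{ac}\log\ell-C,\qquad \Var J(t)\ \ge\ \frac{j^2}{2ac}\log t-C .
\]
For a finite axon whose events can all be reversed, $a$ may be replaced in the leading terms by half of the largest entropy production rate of a compartment.

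In Section \ref{sec:upper} we build a regulator for the whole infinite line. Theorem \ref{thm:upper} gives a translation-invariant, finite-state system and one of its stationary states. The density and the flux are $1/2$, and for every $p\ge 2$ the $L^p$ norms of $N_\ell-\ell/2$ and $J(t)-t/2$ are $O(\sqrt{\log\ell})$ and $O(\sqrt{\log t})$. Both lower bounds therefore have the right order. We do not determine the optimal constants.

\section{The model and its parameters}
\label{sec:model}

The axon is divided into compartments indexed by an interval $\Lambda\subset\Z$. Boundary $b$ separates compartments $b$ and $b+1$, and the two ends of a finite axon count as boundaries. The state $\eta_x$ of compartment $x$ is a vector of counts, which may include motors, signals and any other species. The number of vesicles $X_x$ is the sum of some of these counts.

\begin{definition}\label{def:model}\emph{(Regulated axon)}
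Finitely many events are attached to each compartment. An event $e$ attached to $x$
\begin{itemize}
\item[$\cdot$] occurs at a rate $\lambda_e(\eta)$ that depends only on compartments within distance $R$ of $x$;
\item[$\cdot$] changes $\eta$ to $e\eta$ by adding a fixed vector supported on those compartments;
\item[$\cdot$] carries $\delta_b(e)\in\Z$ vesicles across boundary $b$, where $\delta_b(e)=0$ for $|b-x|>R$, and changes each $X_y$ by $\delta_{y-1}(e)-\delta_y(e)$.
\end{itemize}
The constant $R$ also bounds the number of events per compartment, the $\ell^1$ norms of the jumps, the numbers $|\delta_b(e)|$, and the Lipschitz constants of the rates. Either $\Lambda$ is finite, or else $\Lambda=\Z$, all the $\eta_x$ lie in one finite set, and the rates are uniformly bounded.
\end{definition}

In the first case the rates grow at most linearly, so the chain does not explode. In the second case the process is the usual Feller particle system \cite[Chapter I]{liggett}. Any finite set of local states can be coded by unit vectors, so the form of the jumps is no restriction there. We assume no monotonicity and no knowledge of the stationary distribution.

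Let $\pi$ be a stationary distribution. Its \emph{activity} and \emph{flux} are
\[
a=\sup_x\sum_{e\text{ at }x}\pi(\lambda_e),\qquad j=\sum_e\pi(\lambda_e)\,\delta_b(e).
\]
We always assume $a<\infty$. By conservation, $j$ does not depend on $b$.

Let $J_b(s)$ be the net number of vesicles that cross $b$ during $(0,s]$, and put $U_b(s,\eta)=\E_\eta J_b(s)$. The total effect of an event on this count is
\[
\Delta_b(s,\eta,e)=\delta_b(e)+U_b(s,e\eta)-U_b(s,\eta).
\]
We call $c>0$ a \emph{signal speed} if there are $M,\kappa>0$ such that
\begin{equation}\label{eq:speed}
|\Delta_b(s,\eta,e)|\le M\exp\big(\kappa(cs-|x-b|)\big)
\end{equation}
for all $s,b,x,\eta$ and all events $e$ at $x$ with $\lambda_e(\eta)>0$.

\begin{lemma}\label{lem:speed}
Every regulated axon satisfies \eqref{eq:speed} with constants that depend only on $R$.
\end{lemma}

\begin{proof}
Start two copies from $\eta$ and $e\eta$, and let each event occur in both at the smaller of its two rates. Let $\zeta_y(s)$ be the expected $\ell^1$ distance between their states in compartment $y$. It is bounded uniformly in $y$ on bounded time intervals. An event at $x'$ occurs in just one copy at mean rate at most $R\sum_{|y-x'|\le R}\zeta_y$. Hence
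\[
\zeta_y(s)\le R\,1_{\{|y-x|\le R\}}+C\int_0^s\sum_{|y'-y|\le2R}\zeta_{y'}(u)\,du .
\]
Iteration gives $\zeta_y(s)\le C\exp(cs-|y-x|)$ with $C$ and $c$ depending only on $R$. At time $u$, the mean crossing rates at $b$ in the two copies differ by at most $C\sum_{|y-b|\le2R}\zeta_y(u)$. Integrating over $u\le s$ proves the claim.
\end{proof}

In \cite{pmr}, vesicles are produced at rate $rq_0$ and step at rate $r$ while on transport, so $j=rq_0$. An event affects only one vesicle, and the Poisson tail bound shows that every $c>r$ is a signal speed. With the values $r=100\,s^{-1}$ and $q_0=1$ used there, $j$, $a$ and $c$ are all of order $100\,s^{-1}$. The dimensionless ratio $j^2/ac$ is then of order one.

\section{Homogeneity from the single event perspective}
\label{sec:lower}

\subsection{The response to one event}

Fix boundaries $b$ and $b'=b+\ell$, and let $N_\ell=X_{b+1}+\dots+X_{b'}$. Speeding up every clock for a moment only advances time, and so moves extra vesicles past $b$ in proportion to $j$. No later regulation can undo this. The first part of the next lemma is the exact form of this observation.

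\begin{lemma}\label{lem:sum}
In the stationary process, for all $s,t\ge0$,
\begin{equation}\label{eq:sum}
\sum_e\pi\big(\lambda_e\,\Delta_b(s,\cdot,e)\big)=j,
\end{equation}
and
\begin{equation}\label{eq:var}
\Var N_\ell\ge\int_0^t\sum_e\pi\big(\lambda_e(\Delta_b-\Delta_{b'})^2\big)ds,\qquad
\Var J_b(t)\ge\int_0^t\sum_e\pi\big(\lambda_e\Delta_b^2\big)ds .
\end{equation}
\end{lemma}

\begin{proof}
Write $U=U_b(s,\cdot)$. For \eqref{eq:sum} we need
\[
\sum_e\pi\big(\lambda_e\,(U(e\,\cdot)-U)\big)=0 .
\]
The sum converges absolutely by \eqref{eq:speed}. On a finite axon the identity holds for every bounded function, by stationarity and $a<\infty$. We apply it to $U$ truncated at $\pm n$ and use dominated convergence. On the infinite line, $U$ is a time integral of the semigroup applied to a local function. It therefore has summable oscillations and belongs to the domain of the generator \cite[Theorem I.3.9]{liggett}, so the identity again follows from stationarity.

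For \eqref{eq:var} we may assume that the variances are finite. The martingale
\[
\E[J_b(t)\mid\mathcal F_u]=J_b(u)+U_b(t-u,\eta(u))
\]
jumps by $\Delta_b(t-u,\eta(u-),e)$ when $e$ occurs at time $u$. The expected sum of its squared jumps is at most $\Var J_b(t)$, which is the second inequality. The same argument applied to $N_\ell(t)=N_\ell(0)+J_b(t)-J_{b'}(t)$ gives the first.
\end{proof}

\subsection{The logarithmic lower bound}

For the thermodynamic form of the bound, suppose that $\Lambda$ is finite and that each event $e$ is paired with a reverse event $\bar e$. The reverse is attached to the same compartment and has the opposite jump and the opposite crossings. Put $f=\pi(\eta)\lambda_e(\eta)$ and $\bar f=\pi(e\eta)\lambda_{\bar e}(e\eta)$. The largest entropy production rate of a compartment is
\[
\Theta=\sup_x\ \frac12\sum_{\eta}\sum_{e\text{ at }x}(f-\bar f)\log(f/\bar f).
\]

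\begin{theorem}\label{thm:lower}
Consider a regulated axon in a stationary state with flux $j\neq0$, activity $a<\infty$ and signal speed $c$. For every segment of $\ell\ge1$ compartments, every boundary $b$ and every $t\ge1$,
\[
\Var N_\ell\ge\frac{j^2}{ac}\log\ell-C,\qquad \Var J_b(t)\ge\frac{j^2}{2ac}\log t-C,
\]
where $C$ depends only on $j,a,c,M,\kappa$. If the axon is finite and its events are paired as above, then $a$ may be replaced by $\Theta/2$ in the two leading terms, with $C$ depending also on $\Theta$.
\end{theorem}

\begin{proof}
Fix $s\ge1$ and put $w=cs+\sqrt s$. Let $W_b$ be the set of events attached to compartments within distance $w$ of $b$. By \eqref{eq:speed},
\[
\sum_{e\notin W_b}\pi(\lambda_e|\Delta_b|)\le\varepsilon(s):=C\exp(-\kappa\sqrt s).
\]
If $s\le\ell/(2c+3)$, then $W_b$ and $W_{b'}$ are disjoint. Let $W$ be either of them and let $\Delta=\Delta_b-\Delta_{b'}$. From \eqref{eq:sum} and the Cauchy--Schwarz inequality,
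\begin{equation}\label{eq:cs}
(|j|-2\varepsilon(s))_+^2\le\Big(\sum_{e\in W}\pi(\lambda_e\Delta)\Big)^2\le a(2w+1)\sum_{e\in W}\pi(\lambda_e\Delta^2).
\end{equation}
For $\ell\ge 2c+3$ we add the two windows and use \eqref{eq:var}, obtaining
\[
\Var N_\ell\ge\int_1^{\ell/(2c+3)}\frac{2\,(|j|-2\varepsilon(s))_+^2}{a\,(2cs+2\sqrt s+1)}\,ds\ge\frac{j^2}{ac}\log\ell-C .
\]
Smaller $\ell$ are absorbed in $C$. For $J_b(t)$ we use the single window $W_b$ and integrate over $1\le s\le t$.

When events are paired, $\Delta$ changes sign under $(\eta,e)\mapsto(e\eta,\bar e)$. Summing over $\eta$ and $e\in W$,
\[
\Big(\sum f\Delta\Big)^2=\Big(\frac12\sum(f-\bar f)\Delta\Big)^2\le\Big(\frac12\sum\frac{(f-\bar f)^2}{f+\bar f}\Big)\sum f\Delta^2 .
\]
Since $(f-\bar f)^2/(f+\bar f)\le\frac12(f-\bar f)\log(f/\bar f)$, this is \eqref{eq:cs} with $\Theta/2$ in place of $a$.
\end{proof}

The proof indicates what an optimal regulator has to do. Cauchy--Schwarz is nearly sharp only if the flux past a point depends about equally on a fixed fraction of all the clocks that can have influenced it. In \cite{pmr} the influence after time $s$ is concentrated in a traveling window of width $\sqrt s$. We have to spread it over a width of order $s$, for all $s$ at once.

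\section{Homogeneity from the whole system perspective}
\label{sec:upper}

We now work on $\Z$. A simple particle system, the scheduler, will drive a deterministic automaton. The automaton estimates the true time from the behavior of the scheduler, and it moves the vesicles according to this estimate. Throughout, $\|\cdot\|_p$ is the $L^p$ norm, $p\ge2$, and constants may depend on $p$.

\subsection{The scheduler}

Each site carries a spin $\sigma_x=\pm1$. Site $x$ \emph{fires} at rate
\[
\lambda_x=(1-\sigma_{x-1})(1+\sigma_x),
\]
and a firing changes $(\sigma_{x-1},\sigma_x)$ from $(-,+)$ to $(+,-)$. This is a totally asymmetric exclusion process with jump rate 4. We run it for all real times in the stationary state with independent fair spins. Its time reversal has rates $\lambda'_x=(1+\sigma_{x-1})(1-\sigma_x)$.

Define the \emph{round} $r_x(t)$ of site $x$ by $r_0(0)=0$, by $r_{x+1}-r_x=\sigma_x$, and by adding 2 to $r_x$ whenever $x$ fires. We identify a pair $[x,r]$ having $x+r$ even with the \emph{vertex} $z=(z_1,z_2)\in\Z^2$ given by
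\[
x=z_1-z_2,\qquad r=z_1+z_2 .
\]
Let $z_x(t)=[x,r_x(t)]$, and let $T(z)$ be the time at which $r_x$ becomes $r$. Write $e_1,e_2$ for the unit vectors and $\one=e_1+e_2$. Just before $T(z)$, the sites $x-1$, $x$ and $x+1$ are at the vertices $z-e_1$, $z-\one$ and $z-e_2$.

\begin{lemma}\label{lem:crude}
For every vertex $z=[x,r]$ we have $\|T(z)-r/2\|_p\le C(1+|z|)^{1/2}$. In particular, the duration of the round in progress at a given site and time has moments of all orders.
\end{lemma}

\begin{proof}
Let $n=1+\lceil|t|\rceil$, and let $\bar r$ be the average of $r_y$ over $0\le y<n$. At any fixed time, $\|r_x-\bar r\|_p\le C(n+|x|)^{1/2}$ because the spins are independent. The increment $\bar r(t)-\bar r(0)-2t$ is a martingale increment with bounded $L^p$ norm, plus the time integral of $\frac2n\sum_y(\lambda_y-1)$. The integrand has norm $O(n^{-1/2})$. Hence
\[
\|r_x(t)-2t\|_p\le C(1+|x|+|t|)^{1/2}.
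\]
If $|T(z)-r/2|>u$, then $|r_x(t)-2t|\ge2u$ at one of the two times $t=r/2\pm u$. For every $q\ge 2$ this has probability at most $C_q(1+|z|+u)^{q/2}u^{-q}$. Taking $q>2p$ and integrating proves the bound. The last statement follows from the cases $z=0$ and $z=\one$ by stationarity.
\end{proof}

\subsection{Measuring time with bounded readings}

A round can last arbitrarily long, so a finite memory cannot record its duration. A truncated count would have a bias that depends on the local mean of the spins. That mean is conserved and relaxes slowly, so the errors would accumulate. We choose readings whose bias vanishes to third order in the mean spin.

During round $r$ of site $y$, site $y+1$ fires exactly once, and $\sigma_y$ changes from $-1$ to $+1$. Let $\gamma^-(y,r)$ be the edge from $[y,r]$ to $[y+1,r+1]$, and $\gamma^+(y,r)$ the edge from $[y+1,r+1]$ to $[y,r+2]$. Each edge of $\Z^2$ has exactly one such name. The increment $\nabla T(\gamma^\pm)$ of $T$ along the edge is the time during the round for which $\sigma_y=\pm1$. When site $y+1$ fires, it takes the two \emph{readings}
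\begin{equation}\label{eq:reading}
\tau(\gamma^\pm(y,r))=\tfrac12(1+\sigma_{y+2}\sigma_{y+3})(1\pm\sigma_{y+4})\in\{0,2\}.
\end{equation}

\begin{proposition}\label{prop:clock}
For every deterministic, finitely supported function $g$ on the edges of $\Z^2$,
\[
\Big\|\sum_\gamma g(\gamma)\big(\tau(\gamma)-\nabla T(\gamma)\big)\Big\|_p\le C\Big(\sum_\gamma g(\gamma)^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
We treat the two signs separately, write $g(y,r)$ for $g(\gamma^\pm(y,r))$, and assume $\sum g^2=1$. Let $\tau_y$ denote the function of the spins in \eqref{eq:reading}, and put
\[
f_y=\lambda_{y+1}\tau_y-\tfrac12(1\pm\sigma_y).
\]

\emph{Step 1: the bias is a sum of gradients.} We claim that
\begin{equation}\label{eq:grad}
f_y=\sum_{x>y}\phi_{y,x}\,(\sigma_x-\sigma_{x-1}),\qquad\|\phi_{y,x}\|_q\le C_q(x-y)^{-3/2}\quad(q<\infty),
\end{equation}
where $\phi_{y,x}$ is a function of the spins that does not involve $\sigma_{x-1}$ or $\sigma_x$.

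The function $f_y$ is a multilinear polynomial in $\sigma_y,\dots,\sigma_{y+4}$. If every spin is replaced by the same number $m$, it becomes $-\frac12m^4(1\pm m)$. So in each degree up to three its coefficients sum to zero. A difference of two monomials of equal degree, with indices at least $y$, is a finite sum of the form \eqref{eq:grad}: move one index by one step at a time. It remains to treat $\sigma_{y+1}\cdots\sigma_{y+n}$ for $n=4$ and $n=5$.

Let $A_{k,i}$ be the average of the spins in $y+[i2^k,(i+1)2^k)$. The product $\prod_{i=1}^nA_{k,i}$ is our monomial when $k=0$, and it tends to zero in $L^q$ as $k\to\infty$. Pass from $k$ to $k+1$ by replacing the factors one at a time, from right to left. The difference $A_{k,i}-A_{k+1,i}$ is a combination of gradients $\sigma_x-\sigma_{x-1}$ inside $y+[i2^k,(i+1)2^{k+1})$, with coefficients bounded by one. The other factors present at that step do not involve this interval. They are independent and there are at least three of them, so their product has norm $O(2^{-3k/2})$. A given $x$ occurs only for the boundedly many $k$ with $2^k$ comparable to $x-y$. This proves \eqref{eq:grad}.

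\emph{Step 2: forward and backward integrals.} Let $N_x$ count the firings of $x$. As $h\to\infty$, the sum that we want to bound is the almost sure limit of
\[
S_h=\sum_y\int_{-h}^hg(y,r_y)\big[\tau_y\,(dN_{y+1}-\lambda_{y+1}ds)+f_y\,ds\big].
\]
By Fatou's lemma it is enough to bound $S_h$ uniformly in $h$. We have
\[
2(\sigma_x-\sigma_{x-1})\,ds=(dN_x-\lambda'_xds)-(dN_x-\lambda_xds).
\]
Therefore $S_h=V+V'$, where
\[
V=\sum_x\int_{-h}^h\psi_x\,(dN_x-\lambda_xds),\qquad\psi_x=\sum_{y<x}g(y,r_y)\,\chi_{y,x},
\]
with $\chi_{y,x}=\tau_y1_{\{x=y+1\}}-\phi_{y,x}/2$. The term $V'$ is the same expression with $\lambda'_x$ in place of $\lambda_x$ and $\phi_{y,x}/2$ in place of $\chi_{y,x}$. The series converge in $L^1$ by \eqref{eq:grad}.

A firing of $x$ does not change $\psi_x$. Also, $-r_x(-s)$ has the same law as $r_x(s)$, as a process in $x$ and $s$. Thus $V'$ is an expression of the same type as $V$ for the reversed process, and it suffices to bound $V$ using only the stated properties of the coefficients.

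\emph{Step 3: averaging over the origin of the rounds.} The integral $V$ is not a martingale, because the rounds are numbered from time 0. For even $u$, let $\psi^u_x$ be $\psi_x$ with $g(y,r_y-u)$ in place of $g(y,r_y)$. Then
\[
M_u(t)=\sum_x\int_0^t\psi^u_x\,(dN_x-\lambda_xds),\qquad0\le t\le3h,
\]
is a martingale. Let $M_u^*$ be its largest absolute value. By stationarity, for each $t\in[h,2h]$ the variable $V$ has the law of $M_u(t+h)-M_u(t-h)$ evaluated at $u=r_0(t)$. Let $\theta_u$ be the time in $[0,3h]$ during which $r_0=u$. Integrating over $t$ gives
\begin{equation}\label{eq:avg}
h\,\E|V|^p\le2^p\,\E\sum_u\theta_u(M_u^*)^p\le2^p\Big(\E\sum_u\theta_u^2\Big)^{1/2}\Big(\sum_u\E(M_u^*)^{2p}\Big)^{1/2}.
\end{equation}
Let $L_y(s)$ be the duration of the round in progress at site $y$ at time $s$. By Lemma \ref{lem:crude}, $\E\sum_u\theta_u^2\le\int_0^{3h}\E L_0(s)\,ds\le Ch$.

Next, $Q_y=\sum_{x>y}(x-y)^{3/2}\chi_{y,x}^2$ has moments of all orders by \eqref{eq:grad}. The Cauchy--Schwarz inequality gives
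\[
\sum_x(\psi_x^u)^2\le CB_u,\qquad B_u:=\sum_yg(y,r_y-u)^2Q_y .
\]
The Burkholder--Rosenthal inequality \cite{burkholder73} states that $\E(M^*)^{2p}$ is at most a constant times $\E\langle M\rangle^p+\E\sum|\text{jump of }M|^{2p}$. Here it yields
\[
\E(M_u^*)^{2p}\le C\,\E\Big(\int_0^{3h}B_u\,ds\Big)^p+C\,\E\int_0^{3h}B_u^p\,ds .
\]
Let $Z_{y,r}$ be the integral of $Q_y$ over the part of round $r$ of site $y$ that lies in $[0,3h]$. Then $\int B_u\,ds=\sum_{y,r}g(y,r)^2Z_{y,r+u}$. Since $\sum g^2=1$, the inequalities of Jensen and H\"older give
\[
\sum_u\E\Big(\int_0^{3h}B_u\,ds\Big)^p\le\sup_y\E\sum_rZ_{y,r}^p\le\sup_y\int_0^{3h}\E\big[Q_y(s)^pL_y(s)^{p-1}\big]ds\le Ch .
\]
Likewise $\sum_uB_u^p\le\sum_{y,r}g(y,r)^2Q_y^p$, which has bounded mean. Both factors in \eqref{eq:avg} are therefore $O(h^{1/2})$, and $\E|V|^p\le C$.
\end{proof}

\subsection{Averaging across scales}
\label{sec:scales}

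We now estimate $T$ from the readings. Let $\alpha$ be a pair of independent uniform 2-adic integers, independent of the scheduler, and call $z+\alpha$ the \emph{address} of the vertex $z$. The address of $z_x(t)$ is again uniform and independent of the scheduler. Consequently the scheduler and the addresses, viewed from site $x$ at time $t$, have a joint law that does not depend on $(x,t)$.

Fix a top level $n\ge1$. In this subsection only $\alpha$ modulo $16^n$ matters, so we may treat addresses as integers. For $0\le k\le n$ and $P\in\Z^2$, \emph{box $P$ of level $k$} consists of the vertices with addresses in $16^kP+[0,16^k)^2$. Its children are the boxes of level $k-1$ with indices in $16P+[0,16)^2$.

Put $T_0(z)=T(z)-r/2$, and let $T_k(P)$ be the average of $T_0$ over box $P$ of level $k$. Put $\tau_0=\tau-1/2$ and, for $e\in\{e_1,e_2\}$,
\begin{equation}\label{eq:up}
\tau_{k+1}(P,P+e)=\frac1{16^2}\sum_{P'\text{ child of }P}\ \sum_{i=0}^{15}\tau_k\big(P'+ie,\,P'+(i+1)e\big).
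\end{equation}
If the readings were exact, then $\tau_k$ would equal $\nabla T_k$.

For a function $f$ on level $k+1$, let $\Pi f(P)$ be its bilinear interpolation at the point $P/16-6\cdot\one$. The shift leaves time for communication. The value $\Pi f(P)$ is a convex combination of at most four values $f(P')$. Every child $P''$ of such a $P'$ satisfies
\[
P-112\cdot\one\le P''\le P
\]
in both coordinates. Each gradient of $\Pi f$ is at most $1/16$ of the largest nearby gradient of $f$.

Sum $\tau_k$ along the path from $P''$ to $P$ that goes first in direction $e_1$ and then in direction $e_2$. Average this sum uniformly over the children $P''$, and then over $P'$ with the interpolation weights. Call the result $D_k(P)$. If the readings were exact, then $D_k$ would equal $T_k-\Pi T_{k+1}$.

Finally, put $F_n=0$ and, for $k<n$,
\begin{equation}\label{eq:down}
F_k=\mathrm{round}_k\big(\Pi F_{k+1}+\mathrm{clip}_k(D_k)\big).
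\end{equation}
Here $\mathrm{clip}_k$ truncates to the interval $[-8^k/16,\,8^k/16]$, and $\mathrm{round}_k$ rounds down to a multiple of $2^{-k}/16$. We regard $F_0$ as a function of the vertex. For a fixed integer delay $d\ge0$, its error is
\[
\mathcal E(x,t)=(F_0-T_0)(z_x(t)-d\one).
\]

\begin{lemma}\label{lem:scales}
\emph{(i)} For all values of the readings, $|\nabla F_k|\le\frac38\,8^k$.

\emph{(ii)} Let $t\ge0$ and $\ell=2+|x|+t$, and suppose that $4^n\ge16\ell$. Let $A$ be the event that site 0 fires at most $8\ell$ times during $[0,t]$. Then
\[
\big\|(\mathcal E(x,t)-\mathcal E(0,0))1_A\big\|_p\le C\sqrt{\log\ell},
\]
where $C$ depends only on $p$ and $d$.
\end{lemma}

\begin{proof}
Part (i) follows by downward induction, since
\[
\tfrac1{16}\cdot\tfrac38\,8^{k+1}+\tfrac2{16}\,8^k+\tfrac1{16}\le\tfrac38\,8^k .
\]

For (ii), let $\xi_k=D_k-(T_k-\Pi T_{k+1})$, and let $\rho_k$ be the change caused by clipping and rounding in \eqref{eq:down}. Then
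\begin{equation}\label{eq:expand}
F_0-T_0=\sum_{k<n}\Pi^k(\xi_k+\rho_k)-\Pi^nT_n .
\end{equation}
Each value $\Pi^kf(z)$ is a convex combination of values of $f$ on boxes within distance $C16^k$ of $z$.

Condition on $\alpha$ and consider the boxes of level $k$ within distance $C16^k$ of $z_0(0)$. The variable $\xi_k(P)$ is a linear combination of the errors $\tau-\nabla T$. Its coefficients are $O(16^{-k})$ and are supported within distance $C16^k$. Proposition \ref{prop:clock} gives $\|\xi_k(P)\|_p\le C$. Lemma \ref{lem:crude} gives $\|T_k(P)\|_p\le C4^k$, and hence $\|D_k(P)\|_p\le C4^k$ for every $p$. Clipping changes $D_k$ by at most $|D_k|^4(8^k/16)^{-3}$. Therefore
\[
\|\rho_k(P)\|_p\le C\,256^k\,512^{-k}+2^{-k}\le C2^{-k}.
\]

Let $m$ be the least integer with $16^m\ge\ell$, so that $16^m\le4^n$. Put $z=z_0(0)-d\one$ and $z'=z_x(t)-d\one$. In $\sum_{k<m}\Pi^k\xi_k(z)$, the coefficient of an edge at distance $s$ from $z$ is $O(1/(1+s))$, and it vanishes for $s>C16^m$. The squares of these coefficients sum to $O(m)$. By Proposition \ref{prop:clock} and the bound on $\rho_k$, the terms of \eqref{eq:expand} with $k<m$ have total norm $O(\sqrt m)$ at $z$. These terms do not depend on the origin of time or of the rounds, so by stationarity the same holds at $z'$.

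On $A$ we have $|z-z'|\le C16^m$. So for $k\ge m$,
\[
|\Pi^kf(z)-\Pi^kf(z')|\le C16^{m-k}\max_P|f(P)|,
\]
where the maximum is over boundedly many boxes near $z$. The remaining terms of \eqref{eq:expand} thus contribute at most
\[
C\sum_{k\ge m}16^{m-k}+C\,16^{m-n}4^n\le C
\]
to the norm of the difference.
\end{proof}

\subsection{Computing with finitely many states}

The recursions \eqref{eq:up} and \eqref{eq:down} involve arbitrarily many levels and arbitrarily long numbers. We now show that a single finite alphabet suffices for all of them. A \emph{cellular rule} is a relation
\[
Y(z)=\Phi\big(Y(z-e_1),\,Y(z-e_2),\,Y(z-\one),\ \text{readings taken at time }T(z)\big)
\]
for an array $Y$ with values in a finite alphabet. By enlarging the alphabet, a rule can carry symbols along rows, columns and diagonals. In particular it can carry any label, from a fixed finite set, that is constant along each row or along each column. It can also use everything in a bounded window below $z$, where ``below'' refers to both coordinates.

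In this subsection coordinates are addresses, and $v$ is the 2-adic valuation. Through $z$ pass a column, a row and a diagonal. Their \emph{ranks} are $v(z_1)$, $v(z_2)$ and $v(z_1-z_2)$, which are almost surely finite. \emph{Layer $k$} is the set of vertices whose row and column both have rank $k$, and we call these vertices its \emph{nodes}. It is a copy of $\Z^2$ magnified by $2^{k+1}$. The following lemma is a form of the deterministic Robinson hierarchy \cite{robinson71}\cite{kari92}.

\begin{lemma}\label{lem:layers}
One cellular rule on $\Z^2$ can run a given cellular rule on all layers at once. In addition, it can let each node $z$ of layer $k+1$ receive a symbol from the node $z-2^k\one$ of layer $k$, and send a symbol to the node $z+2^k\one$ of layer $k$. The auxiliary symbols needed for this are functions of the address.
\end{lemma}

\begin{proof}
Of the three ranks at a vertex, two are equal and the third is strictly larger. Call the line of largest rank \emph{dominant}. Along a line of rank $k$, the vertices where it is not dominant occur every $2^k$ steps. At these vertices the dominant direction alternates between the other two directions.

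Let each line carry a pointer that names the direction which will be dominant at the next such vertex. When three lines arrive at a vertex, two of them point to the dominant one. The rule finds it by majority and flips those two pointers. This maintains the pointers, and it tells the rule which line is dominant at every vertex.

The nodes are exactly the vertices where the diagonal is dominant. All nodes on a row or column of rank $k$ belong to layer $k$. We let each row and column carry the symbol written at its latest node, and we apply the given rule at every node. The symbol of the diagonal predecessor is forwarded through one of the other two predecessors. This runs the rule on each layer.

On a row of rank $k$, the dominant columns have alternately rank $k+1$ and a higher rank. One more bit on the row records which case comes next. In the first case we let the row and the column each take a copy of the other's symbol, kept in a separate register until it is overwritten. If $z$ is a node of layer $k+1$, the copies made at $z-2^ke_2$ and at $z+2^ke_2$ are the two required transfers.
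\end{proof}

\begin{proposition}\label{prop:automaton}
There are integers $d$ and $k_0$ and a cellular rule with the following property. For every $n>k_0$, the rule is obeyed by an array $Y$ such that
\begin{itemize}
\item[(i)] $Y(z)$ determines $F_0(z-d\one)$ modulo 2 and the address of $z$ modulo 4, by maps that do not depend on $n$;
\item[(ii)] $Y(z)$ is a function, the same for all $z$, of the address of $z$ and of the readings at finitely many vertices $z-u$ with $u\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The jobs.} We store $\tau_k$ exactly and $F_k$ modulo $2\cdot8^k$. Each value is then a word of $O(k)$ bits. By Lemma \ref{lem:scales}(i), the residues determine the differences between neighboring values of $F_{k+1}$. Adding an integer commutes with $\Pi$ and with rounding, so \eqref{eq:down} can be evaluated on residues. Each instance of \eqref{eq:up} or \eqref{eq:down} is a \emph{job}. It consists of boundedly many additions, shifts and comparisons, and it depends on $P$ only modulo 16. One multitape Turing machine, given $k$ in unary, performs any job in time polynomial in $k$.

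Schedule the job that computes $\tau_k$ on the two edges leaving $P$ at the point $16^k(P+4\cdot\one)$. Schedule the job for $F_k(P)$ at $16^k(P+5\cdot\one)$. There are three kinds of dependence:
\begin{itemize}
\item[$\cdot$] $\tau_{k+1}$ at $P$ uses $\tau_k$ at boxes $P''\le16P+30\cdot\one$;
\item[$\cdot$] $F_k(P)$ uses $\tau_k$ at boxes $P''\le P$;
\item[$\cdot$] $F_k(P)$ uses $F_{k+1}(P')$ with $P'\le P/16-5\cdot\one$.
\end{itemize}
In each case the job that needs a word is scheduled at least $16^k$ later, in both coordinates, than the job that produces it. The two jobs are at distance $O(16^k)$.

\emph{The machines.} For $k_0\le k\le n$ we carry out level $k$ on layer $k$. Regard the nodes of the layer that lie on one diagonal as the successive states of one cell. The layer is then the space-time diagram of a one-dimensional cellular automaton, in which rows and columns carry signals in the two directions. Such an automaton can simulate a multitape Turing machine, with the control at a fixed cell and with a constant slowdown \cite{cole69}.

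We put a machine on every diagonal with $z_1-z_2\equiv0$ modulo $16^k$. Neighboring machines are $8^k/2$ cells apart. Each holds $k$ in unary, together with flags that say whether $k=k_0$ or $k=n$. Labels on the rows and columns mark the nodes $16^kP+2^k\one$ and give $P$ modulo a fixed power of two. These marks start the jobs, within $2^k$ steps of their scheduled points.

\emph{The messages.} After a job, the machine sends the resulting word in both directions along its layer. The machines use $K$ separate tracks in cyclic order, and a message is erased when it reaches the next machine that uses the same track. We take $K$ to be a fixed power of two, so large that each word passes the diagonal of every job that needs it. Every symbol is repeated a fixed number of times and followed by as many blanks. By Lemma \ref{lem:layers}, the word can then be read by all machines of levels $k-1$, $k$ and $k+1$ that it passes.

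A word begins with a tag from a finite set, giving its type, $k$ modulo 3, and $P$ modulo $K'$. Each machine has one tape for each tag, and it overwrites that tape whenever it produces or hears a word with that tag. We take $K'$ to be a power of two much larger than $K$. Two words with the same tag that reach one machine then come from the same sender, at least $K'$ jobs apart. So no word is overwritten before it has been used.

A job, including the sending and recording of its result, takes $k^{O(1)}$ cells and $k^{O(1)}$ steps of its layer. This amounts to $2^kk^{O(1)}$ steps of $\Z^2$. For large $k_0$ the machines therefore do not overlap, and the delay is smaller than the margin $16^k$. Messages travel along rows and columns, so every word arrives in time.

\emph{The lowest levels.} Words of level at most $k_0$ have bounded length and can be treated as single symbols. A value of $\tau_{k_0}$ depends on the readings in a bounded window below the point where its job is scheduled, and the rule on $\Z^2$ hands it directly to the machine. Similarly, $F_0(z-d\one)$ modulo 2 is a function of boundedly many readings and words $F_{k_0}$, and of the address modulo a fixed power of two. For large $d$ all of these are available in a bounded window below $z$. This proves (i). Neither the rule nor $d$ depends on $n$.

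Finally, each word is a function of finitely many earlier readings, because $n$ is finite. Work tapes are wiped after every job, and the message tapes and tracks are overwritten periodically. Thus the words and the address determine every symbol of the array, which proves (ii).
\end{proof}

\subsection{The regulated axon in equilibrium}

We can now add the vesicles.

\begin{theorem}\label{thm:upper}
There is a regulated axon on $\Z$, with finitely many states per compartment and translation-invariant rates, in which $X_x\in\{0,1\}$ and vesicles move only by single forward steps. It has a translation-invariant stationary distribution under which, for every $p\ge2$ and all $\ell,t\ge2$,
\begin{equation}\label{eq:main}
\|N_\ell-\ell/2\|_p\le C_p\sqrt{\log\ell},\qquad\|J_b(t)-t/2\|_p\le C_p\sqrt{\log t}.
\end{equation}
Under this distribution the density and the flux equal $1/2$. As $\ell,t\to\infty$, the variances of $N_\ell$ and $J_b(t)$ are of exact order $\log\ell$ and $\log t$.
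\end{theorem}

\begin{proof}
Fix $n>k_0$. With $(z_1,z_2)$ denoting the address of $z$, taken to be an integer as in Section \ref{sec:scales}, put
\[
G(z)=\tfrac12F_0(z-d\one)+\tfrac14(3z_2-z_1),\qquad H_x(t)=\lfloor G(z_x(t))\rfloor,
\]
and let $X_x=H_{x-1}-H_x$. By Lemma \ref{lem:scales}(i), the increments of $G$ lie in $[-\frac7{16},-\frac1{16}]$ in direction $e_1$ and in $[\frac9{16},\frac{15}{16}]$ in direction $e_2$. Since $z_x-z_{x-1}$ is $e_1$ or $-e_2$, we get $0<G(z_{x-1})-G(z_x)<1$. Hence $X_x\in\{0,1\}$.

When $x$ fires, $G(z_x)$ increases by an amount in $(0,1)$. If its fractional part decreases, then $H_x$ increases by one and a vesicle moves from $x$ to $x+1$. Otherwise no vesicle moves. By Proposition \ref{prop:automaton}(i), the fractional part can be read from $Y(z_x)$.

Let the state of compartment $x$ be $(X_x,\sigma_x,Y(z_x))$. It evolves as follows. Each site has a clock of rate 4. When the clock at $x$ rings and $(\sigma_{x-1},\sigma_x)=(-,+)$, the site
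\begin{itemize}
\item[$\cdot$] exchanges these two spins and takes its readings;
\item[$\cdot$] replaces its symbol by applying $\Phi$ to the readings and the symbols at $x-1$, $x+1$ and $x$;
\item[$\cdot$] moves a vesicle from $x$ to $x+1$ if the fractional part has decreased and $(X_x,X_{x+1})=(1,0)$.
\end{itemize}
Along our trajectories, $(X_x,X_{x+1})=(1,0)$ holds whenever the fractional part decreases. These rules define a finite-range, translation-invariant Feller process that does not depend on $n$.

By Proposition \ref{prop:automaton}(ii), the state at time $t$ is a function of the addresses and of the past of the scheduler, and this function commutes with shifts. Its law $\pi_n$ is therefore translation invariant and stationary for the Feller process.

From the definitions of $T_0$ and $\mathcal E$,
\[
G(z_x(t))=\frac{t-x}2+\frac{\mathcal E(x,t)}2-\frac{t-T(z_x(t)-d\one)}2+C(\alpha),
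\]
where the last term does not depend on $(x,t)$. The third term is bounded in $L^p$ by Lemma \ref{lem:crude} and stationarity. Now $N_\ell=H_0(0)-H_\ell(0)$ for the segment $1,\dots,\ell$, and $J_0(t)=H_0(t)-H_0(0)$. So Lemma \ref{lem:scales}(ii) gives \eqref{eq:main} on the event $A$, for all large $n$, with constants independent of $n$. For $N_\ell$ the event $A$ has probability one. For $J_0(t)$ its complement contributes $O(1)$, because $J_0(t)$ is at most the number of firings, which is dominated by a Poisson variable of mean $4t$.

The state space is compact, so $\pi_n$ has a weak limit point $\pi$. It is translation invariant, and it is stationary by the Feller property. Both $|N_\ell-\ell/2|^p$ and $\E_\eta|J_0(t)-t/2|^p$ are continuous functions of the configuration, so \eqref{eq:main} holds under $\pi$. Dividing by $\ell$ and $t$ identifies the density and the flux. The matching lower bounds follow from Lemma \ref{lem:speed} and Theorem \ref{thm:lower}.
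\end{proof}

\section{Discussion}

Within the class of Definition \ref{def:model}, the smallest possible order of the number variance in a transporting axon is $\log\ell$. This is far below the unregulated value. With the parameters of \cite{pmr}, a millimeter of axon has $\ell=10^5$ and Poisson variance $4\times10^5$, while the leading term of Theorem \ref{thm:lower} is of order ten. Thus Poisson-sized fluctuations are not forced by locality, random timing and finite memory. For the same reason, any general theorem giving power-law roughness for stationary one-dimensional growth needs some hypothesis beyond finite range, finitely many states, translation invariance and nonzero speed.

Theorem \ref{thm:upper} is an existence result and is not proposed as a biological mechanism. Its alphabet and its constants are very large. It concerns the infinite line, and we have not treated the two ends of a finite axon. It also concerns one stationary state among many. The dynamics preserve the hierarchy of layers, but we do not claim that they create it. The regulator does not sense the vesicles, so it has no feedback against an external depletion.

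All the randomness in the construction lies in the timing of events, and the rule itself makes no errors. The main open question is whether logarithmic variance, or any hyperuniformity, survives when the regulator also makes errors at a small positive rate. The error-correcting automata of G\'acs \cite{gacs01} suggest that it might. We also do not know whether the constant $j^2/ac$ is optimal.

The Markov assumption is essential to the lower bound, since a conveyor with deterministic steps has bounded number variance. Waiting times made of finitely many exponential stages can be included by adding states, and each stage then counts toward the activity $a$. Heavy-tailed rebinding times are not covered. Neither are deposition and degradation, which break conservation. Both were raised in \cite{pmr}, and the corresponding limits on homogeneity remain to be found.

\begin{thebibliography}{99}

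\bibitem{bs10}
Bal\'azs M, Sepp\"al\"ainen T (2010)
Order of current variance and diffusivity in the asymmetric simple exclusion process.
{\em Ann. Math.} {\bf 171}, 1237--1265.

\bibitem{bamieh12}
Bamieh B, Jovanovi\'c MR, Mitra P, Patterson S (2012)
Coherence in large-scale networks: dimension-dependent limitations of local feedback.
{\em IEEE Trans. Automat. Control} {\bf 57}, 2235--2249.

\bibitem{barato15}
Barato AC, Seifert U (2015)
Thermodynamic uncertainty relation for biomolecular processes.
{\em Phys. Rev. Lett.} {\bf 114}, 158101.

\bibitem{barooah07}
Barooah P, Hespanha JP (2007)
Estimation on graphs from relative measurements.
{\em IEEE Control Syst. Mag.} {\bf 27}(4), 57--74.

\bibitem{brandt77}
Brandt A (1977)
Multi-level adaptive solutions to boundary-value problems.
{\em Math. Comp.} {\bf 31}, 333--390.

\bibitem{brooks99}
Brooks EA (1999)
Probabilistic methods for a linear reaction-hyperbolic system with constant coefficients.
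{\em Ann. Appl. Probab.} {\bf 9}, 719--731.

\bibitem{burkholder73}
Burkholder DL (1973)
Distribution function inequalities for martingales.
{\em Ann. Probab.} {\bf 1}, 19--42.

\bibitem{casiulis26}
Casiulis M, Anand S, Martiniani S (2026)
Hyperuniform systems are maximally irreversible.
arXiv:2607.07411.

\bibitem{cole69}
Cole SN (1969)
Real-time computation by $n$-dimensional iterative arrays of finite-state machines.
{\em IEEE Trans. Comput.} {\bf C-18}, 349--365.

\bibitem{diterlizzi19}
Di Terlizzi I, Baiesi M (2019)
Kinetic uncertainty relation.
{\em J. Phys. A} {\bf 52}, 02LT03.

\bibitem{friedman07}
Friedman A, Hu B (2007)
Uniform convergence for approximate traveling waves in linear reaction-hyperbolic systems.
{\em Indiana Univ. Math. J.} {\bf 56}, 2133--2158.

\bibitem{gacs01}
G\'acs P (2001)
Reliable cellular automata with self-organization.
{\em J. Stat. Phys.} {\bf 103}, 45--267.

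\bibitem{gingrich16}
Gingrich TR, Horowitz JM, Perunov N, England JL (2016)
Dissipation bounds all steady-state current fluctuations.
{\em Phys. Rev. Lett.} {\bf 116}, 120601.

\bibitem{gjs17}
Gon\c calves P, Jara M, Simon M (2017)
Second order Boltzmann--Gibbs principle for polynomial functions and applications.
{\em J. Stat. Phys.} {\bf 166}, 90--113.

\bibitem{hexner15}
Hexner D, Levine D (2015)
Hyperuniformity of critical absorbing states.
{\em Phys. Rev. Lett.} {\bf 114}, 110602.

\bibitem{hexner17}
Hexner D, Levine D (2017)
Noise, diffusion, and hyperuniformity.
{\em Phys. Rev. Lett.} {\bf 118}, 020601.

\bibitem{kari92}
Kari J (1992)
The nilpotency problem of one-dimensional cellular automata.
{\em SIAM J. Comput.} {\bf 21}, 571--586.

\bibitem{lestas10}
Lestas I, Vinnicombe G, Paulsson J (2010)
Fundamental limits on the suppression of molecular fluctuations.
{\em Nature} {\bf 467}, 174--178.

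\bibitem{liggett}
Liggett TM (1985)
{\em Interacting Particle Systems.}
Springer-Verlag, New York.

\bibitem{lyons88}
Lyons TJ, Zheng W (1988)
A crossing estimate for the canonical process on a Dirichlet space and a tightness result.
{\em Ast\'erisque} {\bf 157--158}, 249--271.

\bibitem{maire25}
Maire R, Chaix L (2025)
Hyperuniformity and conservation laws in non-equilibrium systems.
arXiv:2509.04242.

\bibitem{nakamura74}
Nakamura K (1974)
Asynchronous cellular automata and their computational ability.
{\em Systems, Computers, Controls} {\bf 5}, 58--66.

\bibitem{newman95}
Newman CM, Piza MST (1995)
Divergence of shape fluctuations in two dimensions.
{\em Ann. Probab.} {\bf 23}, 977--1005.

\bibitem{popkov10}
Popkov V, Sch\"utz GM, Simon D (2010)
ASEP on a ring conditioned on enhanced flux.
{\em J. Stat. Mech.}, P10007.

\bibitem{pmr}
Popovic L, McKinley SA, Reed MC (2011)
A stochastic compartmental model for fast axonal transport.
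{\em SIAM J. Appl. Math.} {\bf 71}, 1531--1556; arXiv:0911.2722.

\bibitem{qv13}
Quastel J, Valk\'o B (2013)
Diffusivity of lattice gases.
{\em Arch. Ration. Mech. Anal.} {\bf 210}, 269--320.

\bibitem{reed90}
Reed MC, Venakides S, Blum JJ (1990)
Approximate traveling waves in linear reaction-hyperbolic equations.
{\em SIAM J. Appl. Math.} {\bf 50}, 167--180.

\bibitem{robinson71}
Robinson RM (1971)
Undecidability and nonperiodicity for tilings of the plane.
{\em Invent. Math.} {\bf 12}, 177--209.

\bibitem{tegling19}
Tegling E, Mitra P, Sandberg H, Bamieh B (2019)
On fundamental limitations of dynamic feedback control in regular large-scale networks.
{\em IEEE Trans. Automat. Control} {\bf 64}, 4936--4951.

\bibitem{torquato18}
Torquato S (2018)
Hyperuniform states of matter.
{\em Phys. Rep.} {\bf 745}, 1--95.

\end{thebibliography}
\end{document}
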